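# Sharp residual bounds for the global GMRES method with diagonalizable matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a nonsingular matrix $A=ZDZ^{-1}$ with $D$ diagonal, the relative residual norm of global GMRES is known to be at most $\kappa_2(Z)m_k$, where $m_k$ is the value of a min-max problem on the spectrum. We prove a bound that involves the singular values of $Z$ and of the initial residual $R_0$. It is strictly smaller than the known bound whenever $\kappa_2(Z)>1$ and $m_k>0$. It is the exact worst case for these data if every eigenvalue has multiplicity at least $\operatorname{rank}R_0$. With no condition on multiplicities, we obtain the exact worst case in two settings: for prescribed eigenvalues and $\kappa_2(Z)$, in closed form, and for a normal matrix with prescribed singular values of $R_0$. The main tool is a log-majorization inequality for the singular values of $ZCZ^{-1}$.

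*MSC:* 65F10; 15A42

*Keywords:* Global GMRES; Multiple linear systems; Worst-case convergence; Singular values; Majorization

## 1. Introduction

Let $A$ be a nonsingular $n\times n$ matrix, real or complex, and let $B$ be an $n\times s$ matrix with $1\le s\le n$. The global GMRES method of Jbilou, Messaoudi and Sadok [12] solves

$$AX=B \tag{1}$$

by minimizing the Frobenius norm of the residual $R_k=B-AX_k$ over a matrix Krylov subspace. For $s=1$ it is the GMRES method [17].

Suppose that $A=ZDZ^{-1}$ with $D=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and put $\kappa=\kappa_2(Z)=\|Z\|_2\|Z^{-1}\|_2$. Improving an estimate of [6], Bellalij, Jbilou and Sadok [3, Theorems 5 and 7] proved that

$$\frac{\|R_k\|_F}{\|R_0\|_F}\le\kappa\, m_k,\qquad m_k=\min_{\deg p\le k,\ p(0)=1}\ \max_j|p(\lambda_j)|. \tag{2}$$

This extends the classical bound for one right-hand side [8,17], and it is still the estimate used in recent work on the method [1]. For normal matrices it is attained by a residual of rank one [10,13]. In general some measure of nonnormality must appear, since the eigenvalues alone do not restrict the convergence curve [11]. Other results use the coordinates of the initial residual in the eigenvector basis [3,19], the whole eigenvector matrix [16], or pseudospectra and spectral projectors [9]. They can be more accurate for a particular system, but they do not determine the best bound available from the data in (2).

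Here we determine that bound. It is

$$\frac{\|R_k\|_F}{\|R_0\|_F}\le\Phi(\kappa,m_k),\qquad
\Phi(\kappa,m)=\begin{cases}\dfrac{2\kappa m}{\kappa^2+1-(\kappa^2-1)\sqrt{1-m^2}}, & m<\dfrac{2\kappa}{\kappa^2+1},\\[3mm] 1,&\text{otherwise,}\end{cases} \tag{3}$$

and it is attained for every list of $n\ge2$ nonzero eigenvalues and every $\kappa$, $k$ and $s$.

Inequality (3) is a special case of our main result, Theorem 2, which also measures the benefit of having several independent right-hand sides. In that theorem the $i$th singular value of $R_0$ is paired with the ratio $\sigma_i(Z)/\sigma_{n+1-i}(Z)$ instead of $\kappa$. The resulting bound holds for every nonsingular diagonalizable matrix. It is attained for any prescribed singular values of $Z$ and $R_0$, provided that each eigenvalue has multiplicity at least $\operatorname{rank}R_0$. For normal matrices, Theorem 3 gives the exact worst case without this proviso.

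Several ideas in the proofs are classical. For a single vector, the underlying geometry is Wielandt's inequality on the distortion of angles [2], from which (3) can also be derived. Pairing the $i$th largest with the $i$th smallest singular value, and proving a determinant inequality through stationarity conditions, go back to Bloomfield and Watson [5] and Knott [14]. Related majorizations for canonical correlations are in [7]. To our knowledge, Theorems 1 and 2 are new, and (3) has not been stated before even for $s=1$.

Section 2 introduces a family of norms and collects the tools we need. Section 3 recalls the method. Section 4 contains the convergence results, first for diagonalizable and then for normal matrices.

Throughout, $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ are the singular values of $M$, and $M^H$ is its conjugate transpose. We write $\operatorname{vol}(M)=\det(M^HM)^{1/2}$. For $k\ge1$, $\pi_k$ is the set of complex polynomials of degree at most $k$ with $p(0)=1$. For a function $f$ on a finite set $\Lambda$, $\|f\|_\Lambda=\max_{\lambda\in\Lambda}|f(\lambda)|$.

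## 2. Definitions and properties

### 2.1. The norms $\nu_L$

**Definition 1.** For $L,a,b\ge0$, let

$$h_L(a,b)=b\cosh L+\sqrt{a^2+b^2\sinh^2L}.$$

For a square matrix $C$ and for a function $f$ on a finite set $\Lambda$, let

$$\nu_L(C)=\min_{\zeta\in\mathbb C}h_L(|\zeta|,\|C-\zeta I\|_2),\qquad \nu_L(f)=\min_{\zeta\in\mathbb C}h_L(|\zeta|,\|f-\zeta\|_\Lambda).$$

Thus $\nu_L(f)$ is a minimum over the discs that contain $f(\Lambda)$. If $D$ is diagonal with spectrum $\Lambda$, then $\nu_L(f(D))=\nu_L(f)$.

**Proposition 1.** *The following properties hold.*

1. $h_L(a,b)=\max_{0\le\varphi\le\pi/2}\{a\cos\varphi+b(\cosh L+\sinh L\sin\varphi)\}$.
2. *$\nu_L$ is a norm, it is nondecreasing in $L$, and $\|C\|_2\le\nu_L(C)\le e^L\|C\|_2$.*
3. *For $0\le m\le1$, $\ \min_{0\le c\le1}h_L(1-c,cm)=\Phi(e^L,m)$.*

**Proof.** Part 1 is the Cauchy–Schwarz inequality. It shows that $h_L$ is sublinear in $(a,b)$ and nondecreasing in $a$, $b$ and $L$. Together with $h_L(a,b)\ge a+b$ and $h_L(0,b)=e^Lb$, this gives part 2.

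Part 3 is clear for $m=0$. If $m\cosh L\ge1$, then $h_L(1-c,cm)\ge1-c+cm\cosh L\ge1$, with equality at $c=0$. Otherwise write $m=1/\cosh u$ with $u>L$, and choose $\varphi$ with $\cos\varphi=1/\cosh(u-L)$ and $\sin\varphi=\tanh(u-L)$. Then $m(\cosh L+\sinh L\sin\varphi)=\cos\varphi$, so part 1 gives

$$h_L(1-c,cm)\ge\frac1{\cosh(u-L)}=\frac{m}{\cosh L-\sqrt{1-m^2}\,\sinh L}=\Phi(e^L,m).$$

Equality holds when $(1-c)\sin\varphi=cm\sinh L\cos\varphi$, and this equation has a root $c\in[0,1]$. □

### 2.2. Majorization and principal angles

For $x,y\in\mathbb R^r$, we write $x\prec_wy$ if, for each $j\le r$, the sum of the $j$ largest entries of $x$ is at most the corresponding sum for $y$. We use the following standard facts [4,15].

**(F1)** (Horn) $\prod_{i\le j}\sigma_i(MN)\le\prod_{i\le j}\sigma_i(M)\sigma_i(N)$ for every $j$.

**(F2)** If $x\prec_wy$ and $\psi$ is convex and nondecreasing, then $\sum\psi(x_i)\le\sum\psi(y_i)$. In particular, if $x$ and $y$ are nonnegative and nonincreasing and $\prod_{i\le j}x_i\le\prod_{i\le j}y_i$ for all $j$, then $\sum x_i^2\le\sum y_i^2$.

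**(F3)** Two $r$-dimensional subspaces of $\mathbb C^n$ have orthonormal bases $(v_i)$ and $(w_i)$ with $v_i^Hw_j=0$ for $i\ne j$ and $v_i^Hw_i=\cos\theta_i$, where $0\le\theta_i\le\pi/2$. These are the principal vectors and the principal angles.

**(F4)** (Schur–Horn) The diagonal of a Hermitian matrix lies in the convex hull of the permutations of its vector of eigenvalues. Every point of this hull is the diagonal of a real symmetric matrix with those eigenvalues.

For a nonsingular matrix $Z$ and a subspace $\mathcal S$ with basis matrix $S$, put

$$\delta_Z(\mathcal S)=\operatorname{vol}(ZS)/\operatorname{vol}(S).$$

This number does not depend on the basis.

## 3. The global GMRES method

Let $R_0=B-AX_0\ne0$. At step $k$, the method chooses $X_k\in X_0+\operatorname{span}\{R_0,AR_0,\dots,A^{k-1}R_0\}$ so that $\|R_k\|_F$ is minimal. The span is taken with scalar coefficients, and therefore

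$$\|R_k\|_F=\min_{p\in\pi_k}\|p(A)R_0\|_F. \tag{4}$$

For real $A$ and $R_0$ the method uses real polynomials. Formula (4) remains valid, because replacing the coefficients of $p$ by their real parts replaces $p(A)R_0$ by its real part.

From now on $A=ZDZ^{-1}$, and $\Lambda$ is the set of distinct eigenvalues of $A$. The norms $\nu_L(p)$ of polynomials are taken on $\Lambda$. We have $m_k=\min_{p\in\pi_k}\|p\|_\Lambda\le1$. Since $(p-\zeta)/(1-\zeta)\in\pi_k$ for $\zeta\ne1$,

$$\|p-\zeta\|_\Lambda\ge|1-\zeta|\,m_k\qquad(p\in\pi_k,\ \zeta\in\mathbb C). \tag{5}$$

## 4. Convergence analysis of the global GMRES method

Our bounds are expressed through the numbers

$$\rho_i=\sigma_i(R_0),\qquad \xi_i=\sigma_i(Z),\qquad \kappa_i=\max\{1,\ \xi_i/\xi_{n+1-i}\},\qquad L_i=\log\kappa_i .$$

Note that $\kappa=\kappa_1\ge\dots\ge\kappa_n=1$.

### 4.1. Diagonalizable matrices

For $0\le\theta\le\pi/2$ and $L\ge0$, define

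$$g(\theta,L)=\sin\theta\sinh L+\sqrt{1+\sin^2\theta\sinh^2L}.$$

The function $L\mapsto\log g(\theta,L)$ is nondecreasing and convex. Indeed, its derivative is

$$\sin\theta\left(\frac{1+\sinh^2L}{1+\sin^2\theta\sinh^2L}\right)^{1/2},$$

which is nonnegative and nondecreasing. We need two lemmas about $g$.

**Lemma 1.** *If $a,b,d\ge0$ and $d^2-2ad\cos\theta+a^2\le b^2$, then $d\,g(\theta,L)\le h_L(a,b)$.*

**Proof.** The point $y=(d\cos\theta,d\sin\theta)^T$ lies within distance $b$ of $(a,0)^T$. For $0\le\varphi\le\pi/2$, the vector $\omega=(\cos\varphi,\ \sinh L+\cosh L\sin\varphi)^T$ has length $\cosh L+\sinh L\sin\varphi$. By Proposition 1,

$$\omega^Ty\le a\cos\varphi+b\|\omega\|_2\le h_L(a,b).$$

The maximum of $\omega^Ty$ over $\varphi$ is

$$d\Big(\sin\theta\sinh L+\sqrt{\cos^2\theta+\sin^2\theta\cosh^2L}\Big)=d\,g(\theta,L).\qquad □$$

**Lemma 2.** *Let $\mathcal V$ and $\mathcal W$ be $r$-dimensional subspaces of $\mathbb C^n$ with principal angles $\theta_1,\dots,\theta_r$. There are numbers $\ell_i\ge0$ with $(\ell_1,\dots,\ell_r)\prec_w(L_1,\dots,L_r)$ such that*

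$$\frac{\delta_Z(\mathcal W)}{\delta_Z(\mathcal V)}\le\prod_{i=1}^rg(\theta_i,\ell_i). \tag{6}$$

**Proof.** *Step 1: stationarity.* By compactness, we may assume that $Z$ maximizes the left side of (6) among all matrices with the same singular values. A unitary factor on the left does not change $\delta_Z$, so we may also assume that $Z$ is Hermitian positive definite.

Let $K$ be skew-Hermitian, let $S$ be a basis matrix of a subspace $\mathcal S$, and let $P_{Z\mathcal S}$ be the orthogonal projector onto $Z\mathcal S$. Then

$$\frac{d}{dt}\Big|_{t=0}\log\operatorname{vol}(Ze^{tK}S)=\operatorname{Re}\operatorname{tr}\big((S^HZ^2S)^{-1}S^HZ^2KS\big)=\operatorname{Re}\operatorname{tr}(Z^{-1}P_{Z\mathcal S}ZK).$$

Put $\Omega=P_{Z\mathcal W}-P_{Z\mathcal V}$. Maximality gives $\operatorname{Re}\operatorname{tr}(Z^{-1}\Omega ZK)=0$ for all such $K$, so $Z^{-1}\Omega Z$ is Hermitian. Hence $\Omega$ commutes with $Z^2$, and therefore with $Z$.

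*Step 2: splitting.* Apply (F3) to $Z\mathcal W$ and $Z\mathcal V$. The principal vectors with angle zero span $\mathcal C=Z\mathcal W\cap Z\mathcal V\subset\ker\Omega$. The other pairs of principal vectors span mutually orthogonal planes. In a suitable orthonormal basis $e_+,e_-$ of its plane, such a pair is

$$\cos\tau\,e_++\sin\tau\,e_-\in Z\mathcal W,\qquad\sin\tau\,e_++\cos\tau\,e_-\in Z\mathcal V,\qquad0\le\tau<\pi/4.$$

We have $\Omega e_\pm=\pm\cos2\tau\,e_\pm$, and $\Omega$ vanishes on the orthogonal complement of these planes.

For each value of $\tau$ that occurs, collect the corresponding vectors $e_\pm$ as the columns of matrices $E_\pm$. Their ranges are eigenspaces of $\Omega$, so $ZE_\pm=E_\pm Z_\pm$ with $Z_\pm$ positive definite. Put $G=Z_-^{-1}Z_+$ and

$$W_\tau=\cos\tau\,E_++\sin\tau\,E_-G,\qquad V_\tau=\sin\tau\,E_++\cos\tau\,E_-G .$$

Then

$$ZW_\tau=(\cos\tau\,E_++\sin\tau\,E_-)Z_+,\qquad ZV_\tau=(\sin\tau\,E_++\cos\tau\,E_-)Z_+ .$$

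In particular $\operatorname{vol}(ZW_\tau)=\operatorname{vol}(ZV_\tau)$, and

$$\mathcal W=Z^{-1}\mathcal C\oplus\bigoplus_\tau\operatorname{range}W_\tau,\qquad\mathcal V=Z^{-1}\mathcal C\oplus\bigoplus_\tau\operatorname{range}V_\tau .$$

The summands lie in the mutually orthogonal $Z$-invariant subspaces $\ker\Omega$ and $\operatorname{range}[E_+,E_-]$. Hence $\delta_Z$ is multiplicative over them, and

$$\frac{\delta_Z(\mathcal W)}{\delta_Z(\mathcal V)}=\prod_\tau\frac{\operatorname{vol}(V_\tau)}{\operatorname{vol}(W_\tau)}. \tag{7}$$

*Step 3: reduction to planes.* Multiply $W_\tau$ and $V_\tau$ on the right by the unitary matrix of right singular vectors of $G$. Their columns then form pairs lying in mutually orthogonal planes. In orthonormal coordinates, the pair belonging to a singular value $e^t$ of $G$ is

$$w=(\cos\tau,\ e^t\sin\tau)^T,\qquad v=(\sin\tau,\ e^t\cos\tau)^T .$$

The angles $\theta$ of these pairs, together with $\dim\mathcal C$ zeros, are the principal angles of $\mathcal V$ and $\mathcal W$. Each pair contributes the factor $\gamma=\|v\|_2/\|w\|_2$ to (7). From

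$$\|v\|_2^2-\|w\|_2^2=(e^{2t}-1)\cos2\tau,\qquad\|v\|_2\|w\|_2\sin\theta=e^t\cos2\tau,$$

we get $\gamma-\gamma^{-1}=2\sin\theta\sinh t$, and so $\gamma\le g(\theta,|t|)$. Assign $\ell=|t|$ to this angle, and $\ell=0$ to the zero angles. This gives (6).

*Step 4: majorization.* Let $J$ be the unitary matrix that exchanges $e_+$ and $e_-$ in every plane of Step 2 and is the identity on $\ker\Omega$. Then

$$Z^{-1}JZE_+=E_-G,\qquad Z^{-1}JZE_-=E_+G^{-1}.$$

The numbers $e^{|t|}$ of Step 3 therefore occur, with multiplicity, among the singular values of $Z^{-1}JZ$. By (F1), the product of any $j$ of them is at most $\kappa_1\cdots\kappa_j$. Since all $L_i\ge0$, this proves $(\ell_i)\prec_w(L_i)$. □

The two lemmas yield the matrix inequality on which our analysis rests.

**Theorem 1.** *For every $n\times n$ matrix $C$, every nonsingular $Z$ and $1\le r\le n$,*

$$\prod_{i=1}^r\sigma_i(ZCZ^{-1})\le\prod_{i=1}^r\nu_{L_i}(C). \tag{8}$$

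**Proof.** We may assume that the left side is positive. Choose $\mathcal V$ so that $Z\mathcal V$ is spanned by $r$ leading right singular vectors of $ZCZ^{-1}$. Then $\mathcal W=C\mathcal V$ has dimension $r$. Let $V=[v_1,\dots,v_r]$ contain the principal vectors of $\mathcal V$ relative to $\mathcal W$, with angles $\theta_i$, and put $d_i=\|Cv_i\|_2>0$. Hadamard's inequality and Lemma 2 give

$$\prod_{i=1}^r\sigma_i(ZCZ^{-1})=\frac{\operatorname{vol}(ZCV)}{\operatorname{vol}(ZV)}=\operatorname{vol}(CV)\,\frac{\delta_Z(\mathcal W)}{\delta_Z(\mathcal V)}\le\prod_{i=1}^rd_i\,g(\theta_i,\ell_i). \tag{9}$$

Since $Cv_i\in\mathcal W$, we have $|v_i^HCv_i|\le d_i\cos\theta_i$. For every $\zeta\in\mathbb C$ it follows that

$$d_i^2-2|\zeta|d_i\cos\theta_i+|\zeta|^2\le\|Cv_i-\zeta v_i\|_2^2\le\|C-\zeta I\|_2^2 .$$

By Lemma 1, the function

$$\psi(L)=\max_{1\le i\le r}\log\big(d_i\,g(\theta_i,L)\big)$$

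satisfies $\psi(L)\le\log\nu_L(C)$ for all $L\ge0$. It is also convex and nondecreasing. By (F2), the logarithm of the right side of (9) is at most

$$\sum_{i=1}^r\psi(\ell_i)\le\sum_{i=1}^r\psi(L_i)\le\sum_{i=1}^r\log\nu_{L_i}(C).\qquad □$$

We come to the main result. Define

$$\mathcal E_k=\min_{p\in\pi_k}\Big(\sum_{i=1}^s\rho_i^2\,\nu_{L_i}(p)^2\Big)^{1/2}. \tag{10}$$

This is a convex approximation problem on $\Lambda$. It involves $Z$ and $R_0$ only through their singular values.

**Theorem 2.**

(a) *Let $A=ZDZ^{-1}$ be nonsingular with $D$ diagonal. For every $R_0$ and every $k\ge1$, the global GMRES residual satisfies*

$$\|R_k\|_F\le\mathcal E_k. \tag{11}$$

(b) *Let $k\ge1$, nonzero numbers $\lambda_1,\dots,\lambda_n$, and numbers*

$$\xi_1\ge\dots\ge\xi_n>0,\qquad\rho_1\ge\dots\ge\rho_r>0=\rho_{r+1}=\dots=\rho_s$$

*be given, where $1\le r\le s$. Assume that each distinct value among the $\lambda_j$ occurs at least $r$ times. Then there are matrices $Z$ and $R_0$ with these singular values for which (11) is an equality. If the list $(\lambda_j)$ is closed under conjugation, counting multiplicities, then $A$ and $R_0$ can be chosen real.*

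**Proof.** (a) Let $p\in\pi_k$. By (F1) and Theorem 1 with $C=p(D)$,

$$\prod_{i\le j}\sigma_i(p(A)R_0)\le\prod_{i\le j}\rho_i\,\nu_{L_i}(p),\qquad j=1,\dots,s.$$

The sequence $\rho_i\nu_{L_i}(p)$ is nonincreasing, so (F2) gives $\|p(A)R_0\|_F^2\le\sum_i\rho_i^2\nu_{L_i}(p)^2$. Now use (4).

(b) If $\Lambda$ is a single point, both sides of (11) vanish. Otherwise the multiplicity assumption gives $2r\le n$.

*Step 1: duality.* Give the space of $r$-tuples of functions on $\Lambda$ the norm $(\sum_{i\le r}\rho_i^2\nu_{L_i}(f_i)^2)^{1/2}$. Then $\mathcal E_k$ is the distance from the origin to the affine set $\{(p,\dots,p):p\in\pi_k\}$. By the Hahn–Banach theorem, some linear functional of norm at most one equals $\mathcal E_k$ on this whole set.

The dual of an $\ell^2$-sum is the $\ell^2$-sum of the duals. Hence there are numbers $t_i\ge0$ and functionals $\phi_i(f)=\sum_{\lambda\in\Lambda}w_{i\lambda}f(\lambda)$ such that

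$$\sum_{i=1}^rt_i^2\le1,\qquad|\phi_i(f)|\le\nu_{L_i}(f)\ \text{ for all }f,\qquad\sum_{i=1}^rt_i\rho_i\phi_i(p)=\mathcal E_k\ \text{ for all }p\in\pi_k. \tag{12}$$

Suppose that the eigenvalues are closed under conjugation; we call this the real case. The map $f\mapsto\tilde f$, where $\tilde f(\lambda)=\overline{f(\bar\lambda)}$, preserves $\nu_L$ and $\pi_k$. Replacing $\phi_i(f)$ by $\frac12\big(\phi_i(f)+\overline{\phi_i(\tilde f)}\big)$ therefore preserves (12), and it gives $w_{i\bar\lambda}=\overline{w_{i\lambda}}$.

In either case we may assume that every $\phi_i$ is nonzero. If $\phi_i=0$, we set $t_i=0$ and replace $\phi_i$ by the arithmetic mean over $\Lambda$.

*Step 2: the size of the functionals.* Put $\alpha_i=|\phi_i(1)|$ and $\beta_i=\sum_\lambda|w_{i\lambda}|$. Given $a,b\ge0$, choose $\zeta$ and $f$ with $|\zeta|=a$, $\|f\|_\Lambda\le b$ and $\phi_i(\zeta+f)=a\alpha_i+b\beta_i$. Then (12) gives

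$$a\alpha_i+b\beta_i\le h_{L_i}(a,b).$$

The choice $b=0$ shows that $\alpha_i\le1$. Taking $b=1$ and the infimum of $h_{L_i}(a,1)-a\alpha_i$ over $a\ge0$ gives the second inequality in

$$\alpha_i\le\beta_i\le\cosh L_i+\sqrt{1-\alpha_i^2}\,\sinh L_i. \tag{13}$$

The first is the triangle inequality.

*Step 3: one plane for each right-hand side.* Let $\Xi=\operatorname{diag}(\xi_1,\dots,\xi_n)$. In the real plane spanned by the coordinate vectors $e_i$ and $e_{n+1-i}$, consider the pairs $(x,y)$ with

$$\|x\|_2=1,\qquad\|y\|_2\le1,\qquad y^Tx=\alpha_i .$$

They form a connected set, the product of a circle and a possibly degenerate interval. At $(e_i,\alpha_ie_i)$, the function $\|\Xi^{-1}x\|_2\|\Xi y\|_2$ equals $\alpha_i$. Now choose $\tau\in[0,\pi/4]$ with $\sin2\tau=\alpha_i$. At

$$x=\sin\tau\,e_i+\cos\tau\,e_{n+1-i},\qquad y=\cos\tau\,e_i+\sin\tau\,e_{n+1-i},$$

the function equals $\kappa_i\cos^2\tau+\kappa_i^{-1}\sin^2\tau$, which is the right side of (13). It therefore takes the value $\beta_i$ at some pair. After multiplying $y$ by a scalar of modulus one, which is $\pm1$ in the real case, we obtain vectors $x_i,y_i$ with

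$$\|x_i\|_2=1,\qquad\|y_i\|_2\le1,\qquad y_i^Hx_i=\phi_i(1),\qquad\|\Xi^{-1}x_i\|_2\|\Xi y_i\|_2=\beta_i. \tag{14}$$

Since $2r\le n$, vectors with different indices have disjoint supports.

*Step 4: construction of the system.* Let $N=UDU^H$ with $U$ unitary. By the multiplicity assumption, $N$ has orthonormal eigenvectors $u_{i\lambda}$, for $i\le r$ and $\lambda\in\Lambda$, with $Nu_{i\lambda}=\lambda u_{i\lambda}$. In the real case, take $N$ real and $u_{i\bar\lambda}=\overline{u_{i\lambda}}$. Summing over the $\lambda$ with $w_{i\lambda}\ne0$, put

$$\hat x_i=\eta_i\sum_\lambda|w_{i\lambda}|^{1/2}u_{i\lambda},\qquad\hat y_i=\eta_i^{-1}\sum_\lambda\overline{w_{i\lambda}}\,|w_{i\lambda}|^{-1/2}u_{i\lambda},$$

where $\eta_i>0$ is chosen so that $\|\hat x_i\|_2=\|\Xi^{-1}x_i\|_2$. Then $\hat y_i^Hp(N)\hat x_i=\phi_i(p)$ for every polynomial $p$, and $\|\hat x_i\|_2\|\hat y_i\|_2=\beta_i$. Vectors with different indices are orthogonal.

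By (14), the families $(\hat x_i,\hat y_i)_{i\le r}$ and $(\Xi^{-1}x_i,\Xi y_i)_{i\le r}$ have the same Gram matrix. Hence a unitary matrix $Q$ maps the first family to the second. In the real case both families are real, and $Q$ can be taken real. Set

$$Z=\Xi QU,\qquad A=ZDZ^{-1}=\Xi QNQ^H\Xi^{-1},\qquad R_0=[\rho_1x_1,\dots,\rho_rx_r,0,\dots,0].$$

The matrices $Z$ and $R_0$ have the prescribed singular values, and $A$ and $R_0$ are real in the real case. Moreover $y_i^Hp(A)x_i=\phi_i(p)$. For every $p\in\pi_k$, (12), (14) and the Cauchy–Schwarz inequality give

$$\mathcal E_k=\sum_{i=1}^rt_i\rho_i\,y_i^Hp(A)x_i\le\Big(\sum_{i=1}^r\rho_i^2\|p(A)x_i\|_2^2\Big)^{1/2}=\|p(A)R_0\|_F .$$

By (4), $\|R_k\|_F\ge\mathcal E_k$, and part (a) gives equality. □

Next we bound $\mathcal E_k$ in terms of the min-max value $m_k$.

**Corollary 1.** *Under the assumptions of Theorem 2(a),*

$$\|R_k\|_F^2\le\mathcal E_k^2\le\min_{0\le c\le1}\sum_{i=1}^s\rho_i^2\,h_{L_i}(1-c,\,cm_k)^2\le m_k^2\sum_{i=1}^s\rho_i^2\kappa_i^2. \tag{15}$$

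*The middle inequality is an equality if the eigenvalues are real, or if $\kappa_i=\kappa$ for all $i\le\operatorname{rank}R_0$.*

**Proof.** Let $q\in\pi_k$ satisfy $\|q\|_\Lambda=m_k$. Taking $p=1-c+cq$ in (10) and $\zeta=1-c$ in Definition 1 gives the middle inequality. The last inequality is the choice $c=1$.

Suppose that, for some minimizer $p$ of (10), a single centre $\zeta$ attains $\nu_{L_i}(p)$ for all $i$ with $\rho_i>0$. Put $c=\max\{0,1-|\zeta|\}$. Then $|\zeta|\ge1-c$, and $\|p-\zeta\|_\Lambda\ge cm_k$ by (5). Hence $\nu_{L_i}(p)\ge h_{L_i}(1-c,cm_k)$ for these $i$, and the middle inequality is an equality. Such a centre clearly exists when these $L_i$ coincide.

Now let $\Lambda$ be real. Taking real parts does not increase $|\zeta|$ or $\|p-\zeta\|_\Lambda$, so we may restrict attention to real $p$ and $\zeta$. Let $[\zeta_0-b,\zeta_0+b]$ be the convex hull of $p(\Lambda)$, so that $\|p-\zeta\|_\Lambda=b+|\zeta-\zeta_0|$. The function $h_L$ has slope at least one in its second argument and is 1-Lipschitz in its first. Therefore

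$$h_L(|\zeta|,\,b+|\zeta-\zeta_0|)\ge h_L(|\zeta|,b)+|\zeta-\zeta_0|\ge h_L(|\zeta_0|,b).$$

Thus $\zeta_0$ is an optimal centre for every $L$. □

**Corollary 2.** *Inequality (3) holds for every nonsingular diagonalizable matrix, and $\Phi(\kappa,m_k)<\kappa m_k$ whenever $\kappa>1$ and $m_k>0$. For any $n\ge2$ nonzero eigenvalues and any $\kappa\ge1$, $k\ge1$ and $s\le n$, there are $Z$ with condition number $\kappa$ and $R_0$ for which (3) is an equality. If the eigenvalues are closed under conjugation, $A$ and $R_0$ can be chosen real.*

**Proof.** Replacing each $L_i$ by $L_1$ in (15) and using Proposition 1(3) gives (3). If $\kappa>1$ and $m_k>0$, the denominator in the first branch of $\Phi$ exceeds $2$. In the second branch, $\kappa m_k\ge2\kappa^2/(\kappa^2+1)>1$. This proves strictness.

For equality, apply Theorem 2(b) with $r=1$, where the multiplicity assumption is automatic. By Corollary 1, $\mathcal E_k=\rho_1\Phi(\kappa,m_k)$ in this case. □

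**Remarks.** (1) If $R_0$ has orthonormal columns, the last bound in (15) replaces $\kappa$ in (2) by $(s^{-1}\sum_{i\le s}\kappa_i^2)^{1/2}$. When only the first ratio is large, the gain is close to $\sqrt s$. This simplified bound also follows directly from (F1) and (F2); Theorem 1 is needed for the sharp bound (11).

(2) As an example, take $\kappa=10$ and $m_k=0.1$. Then (2) gives the trivial value $1$, while (3) gives about $0.801$. If in addition $R_0$ has $25$ orthonormal columns and $\kappa_i=1$ for $i\ge2$, then (15) bounds the relative residual by $0.223$.

(3) Fix the eigenvalues and $\kappa$. Global GMRES restarted every $k$ steps converges for all such matrices and all $R_0$ if and only if $m_k<2\kappa/(\kappa^2+1)$. Under this condition, each cycle multiplies the residual norm by at most $\Phi(\kappa,m_k)<1$. Otherwise Corollary 2 provides a system with $\|R_k\|_F=\|R_0\|_F$, which forces $R_k=R_0$. Estimate (2) yields only the sufficient condition $m_k<1/\kappa$.

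(4) In (3), $m_k$ can be replaced by $\mu_k=\min_{p\in\pi_k}\|p(D)Y\|_F/\|Y\|_F\le m_k$, where $Y=Z^{-1}R_0$. This sharpens the bound $\kappa\mu_k$ of [3, Eq. (21)]. To prove it, let $q$ attain $\mu_k$. Choose a matrix $C$ of order $ns$ and rank at most one with $C\operatorname{vec}(Y)=\operatorname{vec}(q(D)Y)$ and $\|C\|_2=\mu_k$. Theorem 1 with $r=1$, applied to $I_s\otimes Z$ and $(1-c)I+cC$, gives

$$\|(1-c)R_0+c\,q(A)R_0\|_F\le h_{L_1}(1-c,c\mu_k)\|R_0\|_F .$$

It remains to minimize over $c\in[0,1]$.

### 4.2. Normal matrices

If $Z$ is unitary, then all $L_i$ vanish and $\mathcal E_k=m_k\|R_0\|_F$, which is the bound of [3, Theorem 7]. In this case we can find the worst case for arbitrary multiplicities. Write $|p|_{(1)}\ge\dots\ge|p|_{(n)}$ for the numbers $|p(\lambda_1)|,\dots,|p(\lambda_n)|$ in nonincreasing order.

**Theorem 3.** *Let $A$ be nonsingular and normal. As $R_0$ ranges over the $n\times s$ matrices with singular values $\rho_1\ge\dots\ge\rho_s$,*

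$$\max_{R_0}\|R_k\|_F^2=\min_{p\in\pi_k}\sum_{i=1}^s\rho_i^2\,|p|_{(i)}^2. \tag{16}$$

*If $A$ is real, the maximum is attained by a real $R_0$.*

**Proof.** Let $z_1,\dots,z_n$ be orthonormal eigenvectors of $A$, and put $\omega_j=\|z_j^HR_0\|_2^2$. By (4),

$$\|R_k\|_F^2=F(\omega):=\min_{p\in\pi_k}\sum_{j=1}^n\omega_j|p(\lambda_j)|^2 .$$

The vector $\omega$ is the diagonal of $Z^HR_0R_0^HZ$. By (F4), it ranges over the convex hull $\Pi$ of the permutations of $(\rho_1^2,\dots,\rho_s^2,0,\dots,0)$. The sum is continuous, linear in $\omega$ and convex in $p$, and $\Pi$ is compact and convex. The minimax theorem [18] therefore allows us to exchange the maximum over $\omega$ and the minimum over $p$. For fixed $p$, the maximum over $\Pi$ is $\sum_i\rho_i^2|p|_{(i)}^2$. This proves (16).

If $A$ is real, choose the eigenvectors real or in conjugate pairs. The function $F$ is concave, and it is unchanged when the weights within all conjugate pairs are exchanged simultaneously. It thus has a maximizer $\omega\in\Pi$ with equal weights in each pair.

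Replace each pair $z,\bar z$ by $\sqrt2\operatorname{Re}z,\ \sqrt2\operatorname{Im}z$ to obtain a real orthogonal matrix $Q$. By (F4), there is a real $n\times s$ matrix $Y$ with singular values $\rho_i$ and squared row norms $\omega_j$. For $R_0=QY$, the weight of each member of a conjugate pair is the mean of the two corresponding $\omega_j$. Hence $R_0$ has the weights $\omega$. □

For $s=1$, Theorem 3 is the result of Greenbaum and Gurvits [10] and Joubert [13]. Let $q\in\pi_k$ attain $m_k$. If $\operatorname{rank}R_0$ exceeds the number of indices $j$ with $|q(\lambda_j)|=m_k$, then (16) is strictly smaller than $m_k^2\|R_0\|_F^2$. In particular, the multiplicity assumption in Theorem 2(b) cannot simply be omitted.

## 5. Conclusion

The estimate $\kappa m_k$ for global GMRES has been replaced by the bound (11), which holds for all nonsingular diagonalizable matrices and is strictly smaller whenever $\kappa>1$ and $m_k>0$. At each fixed step, it is the exact worst case for prescribed eigenvalues and prescribed singular values of $Z$ and $R_0$, provided that every eigenvalue has multiplicity at least $\operatorname{rank}R_0$. Formulas (3) and (16) are exact in their settings with no such condition. We have not determined the worst case for nonnormal matrices when the prescribed rank of $R_0$ exceeds the multiplicity of some eigenvalue. There, (11) remains an upper bound.
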